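# Policy Learning from Arbitrary Pairwise Preferences: The Optimal Comparison Budget, with Applications to Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Routers that assign prompts to AI models are trained on a limited number of pairwise comparisons, which need not agree with any ranking. We determine how many actively chosen comparisons are needed when no preference model is assumed. With $K$ arms and $N\ge K$ policies, the goal is to find, with probability $1-\delta$, a randomized policy that no policy beats by a margin above $\varepsilon$. Up to universal constants, the minimax budget is
$$\frac{K}{\varepsilon^2}\,\ln\!\Big(\frac{N}{K\delta}\,\min\Big\{K,\frac{\ln K}{\varepsilon}\Big\}\Big).$$
The optimal design solves small subgames and screens the remaining policies with a change-detection statistic. As an application, we solve $K\times K$ zero-sum games with $O(K\varepsilon^{-2}\ln(\varepsilon^{-1}\ln K))$ entry queries and arithmetic operations, improving the $O(K\varepsilon^{-2}\ln K)$ query bound of Grigoriadis and Khachiyan (1995). We prove a matching lower bound, even for noiseless queries, whenever $\varepsilon\ge K^{-\gamma}$ with $\gamma<1/2$. At any fixed small accuracy, the query complexity of zero-sum games is therefore $\Theta(K\ln\ln K)$.

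## 1 Introduction

A prompt router decides which of many language models should answer a request. The evidence available for training it is mostly comparative: a judge reads two answers to one prompt and picks the better one. Judgments are expensive, so the basic statistical question is how many are needed and how they should be allocated.

Roy, Ren and Yu (2026) study this question through the Bradley–Terry–Luce (BTL) model. They note that real preferences may contain cycles, and they handle this by projecting the preferences onto the model. Under a convergence condition on the estimated preferences, they obtain regret of order $T^{-1/2}$ from $T$ comparisons, with constants exponential in the number of arms. The projection also changes the target, since its best arm can lose a direct comparison with another arm (Remark 1).

We drop the model and ask for a policy that no competitor beats. Such a policy always exists if randomization is allowed. The budget needed to find it has been known only up to a logarithmic factor. This is so even without contexts, where the task is to solve a zero-sum game from its entries. We determine the budget up to universal constants in all parameters.

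### 1.1 Prior Art

Under the BTL model with a single context, $\Theta(K\varepsilon^{-2}\ln(1/\delta))$ comparisons are necessary and sufficient (Falahatgar et al., 2017). The same order holds for numerical rewards (Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004).

For arbitrary preferences, Dudík et al. (2015) proposed the von Neumann winner as the target of contextual learning. They showed that $O(K\varepsilon^{-2}\ln(N/\delta))$ comparisons suffice. Saha and Krishnamurthy (2022) gave efficient algorithms under realizability, and Maiti et al. (2023) studied instance-dependent bounds for noisy games.

For matrix games with noiseless queries, Grigoriadis and Khachiyan (1995) gave a randomized algorithm that reads $O(K\varepsilon^{-2}\ln K)$ entries. We know of no earlier improvement in the range where this is below $K^2$. Deterministic algorithms need $\Omega(K^2)$ queries (Fearnley and Savani, 2016). Clarkson et al. (2012) extended the randomized method to linear classification and proved it optimal there up to logarithmic factors.

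In adversarial bandits, the factor $\ln K$ can be removed (Audibert and Bubeck, 2009). With expert advice, $\ln N$ can be replaced by $\ln(N/K)$, which is tight (Kale, 2014; Chase et al., 2025). These results control the expected regret against each fixed competitor. They do not settle our problem, because the strongest competitor depends on the policy that is returned.

The closest lower bound comes from multi-distribution learning. For $K$ distributions and a hypothesis class $\mathcal H$, Haghtalab et al. (2022) obtain a term $K\varepsilon^{-2}\ln\min\{K,\ln|\mathcal H|\}$, while their upper bound has $K\varepsilon^{-2}\ln K$. We use their idea of hiding perturbations in many separate groups. We add a factor $1/\varepsilon$ to the number of groups and extend the argument to noiseless queries.

### 1.2 Our Contributions

We make three contributions.

- We give a design that replaces the factor $\ln N$ by $\ln(N/K)+\ln\ln K+\ln(1/\varepsilon)$. It needs no transitivity, positivity or consistent preference estimator.
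- We prove a matching lower bound, which also gives the minimax regret at every budget $T\ge K$. For a single context, giving up the BTL model costs an additional term of order $K\varepsilon^{-2}\ln\min\{K,\varepsilon^{-1}\ln K\}$.
- We obtain an optimal sublinear-time algorithm for zero-sum games.

### 1.3 Roadmap

Section 2 states the problem and Section 3 describes the design. Section 4 gives the lower and upper bounds, and Section 5 applies them to matrix games. The remaining proofs are in the appendix.

### 1.4 Notation

We write $[K]=\{1,\dots,K\}$, and $\Delta(S)$ for the probability distributions on $S$. A *sign* is a $\{-1,1\}$-valued random variable. The letters $c,C$ denote positive universal constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$.

## 2 Preliminaries

### 2.1 Problem Setup

There are $K\ge2$ arms, and contexts are drawn independently from an unknown law $P_X$. In context $x$, arm $a$ is preferred to arm $b$ with probability $m^{ab}(x)$. We assume only that $m^{ab}(x)+m^{ba}(x)=1$.

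Let $\Pi$ be a class of at most $N$ maps from contexts to arms. The *margin* of a policy $\pi$ over a policy $\rho$ is
$$M(\pi,\rho)=\mathbb E\big[2m^{\pi(X)\rho(X)}(X)-1\big]\in[-1,1].$$
The matrix $M$ is skew-symmetric, and we extend it bilinearly to $\Delta(\Pi)$. With a single context we take $\Pi=[K]$.

### 2.2 Experimentation and Recommendation

In each round the learner sees a fresh context $X$ and selects arms $(a,b)$ using all past data. It then observes a sign $Y$ with mean $2m^{ab}(X)-1$. If $a=b$, this is a fair coin that the learner can toss itself. After at most $T$ rounds, the learner recommends a mixture $\widehat q\in\Delta(\Pi)$.

### 2.3 Regret of a Policy

The regret of $q\in\Delta(\Pi)$ is
$$R(q)=\max_{\pi\in\Pi}M(\pi,q)\in[0,1].$$
By the minimax theorem, some $q$ has zero regret. We call $q$ an *$\varepsilon$-winner* if $R(q)\le\varepsilon$.

Let $T^*(K,N,\varepsilon,\delta)$ be the smallest budget with the following property. For every class of at most $N$ policies, some learner returns an $\varepsilon$-winner with probability at least $1-\delta$, whatever $P_X$ and $m$ are.

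**Remark 1.** Suppose the BTL model holds with scores $\theta^a(x)$, and $\Pi$ contains the best-arm map $a^*$. Then
$$R(\pi)=\mathbb E\tanh\big((\theta^{a^*(X)}(X)-\theta^{\pi(X)}(X))/2\big).$$
For bounded scores, this is comparable to the regret of Roy et al. (2026).

Outside the model, the two targets differ. Their projection with uniform weights solves $\sum_b\sigma(\theta^a-\theta^b)=\sum_b m^{ab}$, where $\sigma$ is the logistic function. It therefore ranks arms by $\sum_b m^{ab}$. If $m^{12}=m^{13}=0.6$ and $m^{23}=0.9$, it selects arm 2, although arm 1 beats both other arms.

## 3 An Optimal Active Comparison Strategy

### 3.1 Solving a Subgame

The basic operation is a *sweep* of a set $S\subseteq\Pi$ against a mixture $q$. It uses $\min\{K,|S|\}$ comparisons and gives each $\pi\in S$ a score $Z(\pi)$. Every comparison uses a fresh context and a fresh opponent $\rho\sim q$.

- If $|S|\le K$, compare $\pi(X)$ with $\rho(X)$ once for each $\pi\in S$. Let $Z(\pi)$ be the outcome.
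- If $|S|>K$, compare each arm $a$ with $\rho(X_a)$ on its own context $X_a$, obtaining $Y_a$. Let $Z(\pi)=\sum_a\mathbf 1\{\pi(X_a)=a\}Y_a$.

In both cases, $Z(\pi)$ is a sum of independent terms in $[-1,1]$. Their means sum to $M(\pi,q)$ and their second moments sum to one. Since $e^y\le1+y+y^2$ for $|y|\le1$, conditionally on the past,
$$\mathbb E\,e^{\lambda(Z(\pi)-M(\pi,q))}\le e^{\lambda^2}\qquad(|\lambda|\le1).\tag{1}$$

The following routine is the method of Grigoriadis and Khachiyan (1995), with sweeps in place of matrix columns.

> **Algorithm 1: Solve$(S,\lambda,s)$.** Set $W(\pi)=0$ for $\pi\in S$. For $j=1,\dots,s$:
>
> 1. Draw $\rho_j\in S$ with probability proportional to $e^{\lambda W(\rho_j)}$.
> 2. Sweep $S$ against $\rho_j$ and add the scores to $W$.
>
> Return the empirical distribution of $\rho_1,\dots,\rho_s$.

**Lemma 1.** *Let $0<\lambda\le1$ and $0<\delta<1$. With probability at least $1-\delta$, the output $q$ of Algorithm 1 satisfies*
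$$\max_{\pi\in S}M(\pi,q)\le3\lambda+\frac{2\ln(2|S|/\delta)}{\lambda s}.$$

Taking $S=\Pi$ and $\lambda=\varepsilon/6$ recovers the known bound
$$T^*\le CK\varepsilon^{-2}\ln(N/\delta).\tag{2}$$

### 3.2 Screening the Remaining Policies

The factor $\ln N$ in (2) pays for estimating every policy accurately. We avoid this by ensuring that few policies ever beat the current mixture. Only those few need protection against underestimation. A small fraction of the others may be overestimated, at the cost of a slightly larger subgame.

The design combines three known devices.

- A solution that satisfies a random sample of constraints violates few others (Clarkson, 1995). Hassidim et al. (2020) use a random subset of arms for a related purpose.
- The subgame grows by adding strong competitors, as in double-oracle methods (McMahan et al., 2003).
- Strong competitors are detected by the cumulative-sum statistic of Page (1954).

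With $N=\max\{K,|\Pi|\}$, set
$$B=\Big\lceil\frac5\varepsilon\Big\rceil,\quad s=\Big\lceil24B^2\ln\frac{8BN}{\delta}\Big\rceil,\quad Q=\frac{Ns}{K\delta},\quad L=\Big\lceil\frac K{s^2}\Big\rceil,\quad n=\lceil28B\ln Q\rceil .$$

> **Algorithm 2.** If $K<Q^7$, return Solve$(\Pi,1/(6B),s)$.
>
> Otherwise, form a shortlist $S_1$ from $L$ independent uniform draws from $\Pi$, and set $\Gamma_0\equiv0$. For stages $t=1,\dots,B$:
>
> 1. If $|S_t|>3L$, stop and return any policy.
> 2. Compute $q_t=\text{Solve}(S_t,1/(6B),s)$.
> 3. Sweep $\Pi$ against $q_t$ a total of $n$ times. Let $\bar Z_t(\pi)$ be the average score.
> 4. Set $\Gamma_t(\pi)=\max\{\Gamma_{t-1}(\pi),0\}+\bar Z_t(\pi)$.
> 5. Set $S_{t+1}=S_t\cup\{\pi:\Gamma_t(\pi)\ge2\}$.
>
> Return $\widehat q=B^{-1}\sum_{t=1}^Bq_t$.

Thus $\Gamma_t(\pi)$ is the largest sum of the averages $\bar Z(\pi)$ over an interval of stages ending at $t$.

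## 4 Theoretical Guarantees

**Theorem 1.** *For all $N\ge K\ge2$, $0<\varepsilon\le10^{-5}$ and $0<\delta\le1/10$,*
$$T^*(K,N,\varepsilon,\delta)\asymp\frac{K}{\varepsilon^2}\ln\!\Big(\frac{N}{K\delta}\min\Big\{K,\frac{\ln K}{\varepsilon}\Big\}\Big).$$

### 4.1 Lower Bound

**Theorem 2.** *In the range of Theorem 1, the following hold even if $P_X$ is known.*

*(a) $T^*\ge cK\varepsilon^{-2}\ln(1/\delta)$.*

*(b) $T^*\ge cK\varepsilon^{-2}\ln\min\{K,\varepsilon^{-1}\ln K\}$ if $K$ exceeds a universal constant.*

*(c) $T^*\ge cK\varepsilon^{-2}\ln(N/K)$ if $N\ge K(40\ln K)^2$.*

When the condition in (b) fails, its bound follows from (a). When the condition in (c) fails, its bound follows from (a) and (b). Averaging the three bounds gives the lower half of Theorem 1.

Parts (a) and (c) are proved in Appendix A.4. Part (b) uses a single context. We prove it simultaneously for two query models:

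- the *noisy model* of Section 2;
- the *exact model*, in which a query returns $M(a,b)$ itself. Here we assume $\varepsilon\ge K^{-\gamma}$ for a fixed $\gamma\in(0,1/2)$.

Below, $o(1)$ refers to $K\to\infty$, uniformly in $\varepsilon$.

**Step 1: Embedding a game in a preference matrix.** We use an approximate form of the symmetrization of Gale et al. (1950). Let $A\in[-\frac12,\frac12]^{\mathcal V\times\mathcal U}$, and let $\mathcal O$ be a nonempty set of auxiliary arms. Define a skew-symmetric $M$ on the disjoint union of $\mathcal U,\mathcal V,\mathcal O$. It is zero within each of the three sets, and
$$M(v,u)=\tfrac12+A(v,u),\qquad M(o,v)=M(u,o)=\tfrac12.$$

**Lemma 2.** *Let $q$ be an $\varepsilon$-winner of $M$ with $\varepsilon\le1/40$. Let $x$ and $y$ be its conditional distributions on $\mathcal U$ and $\mathcal V$, chosen arbitrarily if the mass is zero. Then*
$$\max_vA(v,x)-\min_uA(y,u)\le20\varepsilon.$$

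**Step 2: Choice of the game.** Let $\eta=120\varepsilon$. In the noisy model, let $\beta=1/5$ and $D=1$. In the exact model, let $\beta=(1-2\gamma)/5$ and $D=\lceil8\eta^{-2}\ln K\rceil$. Put
$$k=\Big\lfloor\min\Big\{\frac1{4\eta},K^\beta\Big\}\Big\rfloor,\quad r=\lfloor\beta\log_2K\rfloor,\quad G=kr,\quad g=\Big\lfloor\frac K{4G}\Big\rfloor .$$

Let $\mathcal U=[k]\times\{-1,1\}^r\times[D]$. There are $G$ *groups*, indexed by $i=(i_1,i_2)\in[k]\times[r]$. Group $i$ has the known vector
$$h_i(u_1,z,d)=\mathbf 1\{u_1=i_1\}\,z_{i_2},\qquad(u_1,z,d)\in\mathcal U.$$

Each group contains $g$ *tests* $(i,j)$, with hidden biases $b_{ij}$. The groups are drawn independently. With probability $1/2$ a group is *null*, meaning that all its biases are zero. Otherwise one uniformly chosen test has bias $8\eta$ or $-8\eta$ with equal probability, and the rest have bias zero.

Each test has a vector $\xi_{ij}\in[-1,1]^{\mathcal U}$. In the noisy model, every coordinate equals $b_{ij}$. In the exact model, the coordinates are independent signs with mean $b_{ij}$. Each test contributes two elements to $\mathcal V$, with
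$$A\big((i,j,\pm),u\big)=\tfrac16\big[\pm(\xi_{ij}(u)-h_i(u))-5\eta\big].$$
Since $|\mathcal U|\le K^{2\beta}D=o(K)$ and $|\mathcal V|\le K/2$, we can choose $\mathcal O$ so that there are exactly $K$ arms.

**Step 3: A winner must pass every test.** For $i_1\in[k]$, let $z^{i_1}\in\{-1,1\}^r$ list the signs of the nonzero biases in groups $(i_1,1),\dots,(i_1,r)$, using $+1$ for null groups. Let $x^*$ give mass $(1\pm4\eta k)/(2kD)$ to each point $(i_1,\pm z^{i_1},d)$.

Then $\langle h_i,x^*\rangle=4\eta z^{i_1}_{i_2}$, so $|b_{ij}-\langle h_i,x^*\rangle|=4\eta$ for every test. Also $\|x^*\|_2^2\le1/D$. In the exact model, Hoeffding's inequality gives
$$\mathbb P\big(|\langle\xi_{ij},x^*\rangle-b_{ij}|>\eta\big)\le2K^{-4}.$$
Hence, in either model, $\max_vA(v,x^*)\le0$ with probability $1-o(1)$.

On this event, $\min_uA(y,u)\le0$ for every $y$. By Lemma 2, any $\varepsilon$-winner then yields $x\in\Delta(\mathcal U)$ with
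$$|\langle\xi_{ij}-h_i,x\rangle|\le6\eta\qquad\text{for all }(i,j).\tag{3}$$

**Step 4: Some biased test is overlooked.** The learner does not know which groups are null, so it cannot simply search each group until a bias appears. Appendix A.3 proves the following.

**Lemma 3.** *Let $w=10^{-4}\eta^{-2}\ln G$. In either model, a learner making at most $Ggw/10$ queries satisfies (3) with probability at most $3/4+o(1)$.*

For large $K$, we have $Gg\ge K/8$ and $\ln G\ge(\beta/2)\ln\min\{K,\varepsilon^{-1}\ln K\}$. Success with probability $9/10$ on every instance therefore requires
$$T\ge c\,\beta K\varepsilon^{-2}\ln\min\{K,\varepsilon^{-1}\ln K\}\tag{4}$$
in either model. This proves (b). ∎

### 4.2 Upper Bound

**Theorem 3.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/10$. Algorithm 2 returns an $\varepsilon$-winner with probability at least $1-\delta$. It always uses at most*
$$CK\varepsilon^{-2}\ln\frac{N\ln K}{K\varepsilon\delta}$$
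*comparisons.*

The smaller of this bound and (2) gives the upper half of Theorem 1.

*Proof.* Put $y=N\ln K/(K\varepsilon\delta)>6$. Then $s\le Cy^3$ and $Q\le Cy^4$, so it suffices to bound the budget by $CKB^2\ln Q$. We will use $8B\le s\le Q$ and $(N/K)s=\delta Q$.

By Lemma 1, each call to Solve has margin at most $1/B$ on its input set, except with probability $\delta/(4B)$. If $K<Q^7$, the single call costs at most $Ks$, and
$$\ln(8BN/\delta)\le\ln(KQ)\le8\ln Q.$$
This proves the theorem in that case.

Now assume $K\ge Q^7$. The calls to Solve cost at most $3LBs\le6K$ comparisons, and screening costs at most $KnB\le CKB^2\ln Q$. For correctness, we analyze the algorithm without its stopping rule. We show that, with probability $1-\delta$, the rule would never apply and the output is an $\varepsilon$-winner.

**Step 1: Few policies beat any of the mixtures.** Define
$$V(q)=\{\pi\in\Pi:M(\pi,q)>1/B\},\qquad\nu=\frac{Ns^2}{L}\le\frac NKs^4.$$
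There are at most $N^s$ empirical distributions of $s$ policies. If one of them has $|V(q)|>\nu$, then $S_1$ misses $V(q)$ with probability at most $e^{-L\nu/N}=e^{-s^2}$. So $S_1$ meets all such sets, except with probability $N^se^{-s^2}\le\delta/4$.

Except with a further probability $\delta/4$, all calls to Solve are accurate. Since $S_1\subseteq S_t$, these two events give
$$V(q_t)\cap S_t=\emptyset\quad\text{and}\quad|V(q_t)|\le\nu\qquad\text{for all }t.\tag{5}$$

**Step 2: Errors over an interval of stages.** Let $e_t(\pi)=\bar Z_t(\pi)-M(\pi,q_t)$. Let $\mathcal F_t$ be the history just after $q_t$ is computed. An interval of stages contains at most $nB$ screening sweeps. Applying (1) to them in turn with $\lambda=\pm1/(2B)$ gives, for $t\le t'$ and either sign,
$$\mathbb P\Big(\pm\sum_{j=t}^{t'}e_j(\pi)\ge1\,\Big|\,\mathcal F_t\Big)\le e^{-n/(4B)}\le Q^{-7}.\tag{6}$$

**Step 3: The shortlist stays small.** Call $\pi$ *overestimated* if its errors sum to at least one over some interval. By (6) and Markov's inequality, more than $L$ policies are overestimated with probability at most
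$$\frac NLB^2Q^{-7}\le\frac NKs^4Q^{-7}\le\frac\delta4.$$

A policy outside $\bigcup_tV(q_t)$ has total margin at most one over every interval. It can reach $\Gamma_t\ge2$ only if it is overestimated. By (5),
$$\Big|\bigcup_tV(q_t)\Big|\le B\nu\le Q^5\le K/s^2\le L.$$
Thus $|S_t|\le3L$ throughout.

**Step 4: Strong competitors are found in time.** The set $V(q_t)$ is $\mathcal F_t$-measurable. We may therefore take a union bound in (6) over its members alone, whenever $|V(q_t)|\le\nu$. Outside a further event of probability at most $B^2\nu Q^{-7}\le\delta/Q\le\delta/4$,
$$\sum_{j=t}^{t'}e_j(\pi)>-1\qquad\text{for all }t\le t'\text{ and }\pi\in V(q_t).\tag{7}$$

Fix $\pi$. If it belongs to no $V(q_t)$, then $M(\pi,\widehat q)\le1/B$. Otherwise, let $t_0$ and $t_1$ be the first and last stages with $\pi\in V(q_t)$.

By (5), $\pi\notin S_{t_1}$, so $\sum_{t_0\le t<t_1}\bar Z_t(\pi)<2$. By (7), its margins over these stages sum to less than $3$. Stage $t_1$ contributes at most $1$, and each stage outside $[t_0,t_1]$ contributes at most $1/B$. Hence
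$$M(\pi,\widehat q)\le5/B\le\varepsilon.$$
The four exceptional events have total probability at most $\delta$. ∎

### 4.3 Regret at a Fixed Budget

For $T\ge K$, define
$$\ell=\ln\Big(\frac{10N}K\min\Big\{K,\frac{T\ln K}K\Big\}\Big),\qquad\psi(K,N,T)=\min\Big\{1,\sqrt{\frac{K\ell}T}\Big\}.$$

**Corollary 1.** *The minimax expected regret, in the worst case over classes of at most $N\ge K$ policies, is of order $\psi(K,N,T)$.*

The next result covers routing by task category, the setting of the data analysis in Roy et al. (2026).

**Corollary 2.** *Suppose there are $J$ equally likely contexts, $\Pi$ contains all $K^J$ maps, and $T\ge2JK$. The minimax expected regret is of order $\psi(K,K,T/J)$.*

## 5 Application to Zero-Sum Games

An *$\varepsilon$-equilibrium* of $A\in[-1,1]^{K\times K}$ is a pair of mixed strategies with
$$\max_vA(v,x)-\min_uA(y,u)\le\varepsilon.$$
We count arithmetic operations, exponentials and uniform random draws at unit cost.

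**Theorem 4.** *Let $K\ge3$ and $0<\varepsilon\le10^{-5}$. An $\varepsilon$-equilibrium can be found with probability at least $9/10$ using*
$$O\Big(\frac K{\varepsilon^2}\ln\frac{\ln K}{\varepsilon}\Big)$$
*entry queries and operations.*

*Conversely, fix $\gamma\in(0,1/2)$. If $K\ge K_0(\gamma)$ and $\varepsilon\ge K^{-\gamma}$, every algorithm with this success probability needs at least $c(1-2\gamma)K\varepsilon^{-2}\ln(\varepsilon^{-1}\ln K)$ exact entry queries in the worst case.*

*Proof.* Embed $A/2$ in a preference matrix on $2K+1$ arms, as in Lemma 2. Run Algorithm 2 with accuracy $\varepsilon/40$ and $\delta=1/10$. One entry query and one random draw simulate a comparison, so Theorem 3 gives the query bound.

Each iteration of Solve on a set $S$ takes $O(|S|)$ operations. Each screening sweep takes $O(K)$ operations, because $q_t$ is uniform on a stored list. The same bound therefore holds for operations.

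For the converse, a skew-symmetric game has $\min_uA(y,u)\le A(y,y)=0$. The strategy $x$ of an $\varepsilon$-equilibrium is thus an $\varepsilon$-winner, and (4) applies in the exact model. ∎

## 6 Concluding Discussions

Without any preference model, the optimal budget remains nearly linear in the number of arms. For a single context and fixed confidence, it exceeds the BTL budget by a factor of order $\ln\ln K$ at fixed accuracy. The factor rises to $\ln K$ when the accuracy is polynomially small in $K$.

Our results concern orders of growth. We have not optimized constants, and the threshold $K\ge Q^7$ is far beyond the size of current model collections. For general classes, Algorithm 2 also enumerates $\Pi$.

Two questions remain open. With exact queries, our bounds do not determine the precise order near $\varepsilon=K^{-1/2}$, where reading the whole matrix becomes competitive. Also, Theorem 1 is a worst-case statement over classes of a given size, and Corollary 2 shows that structured classes can be easier. A sharp bound for each individual class would be valuable.

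## Appendix A: Proofs and Technical Details

### A.1 Proof of Lemma 1

Let $\Phi=\sum_{\pi\in S}e^{\lambda W(\pi)}$, and let $p$ be the current sampling distribution. By (1) and skew-symmetry, one iteration multiplies $\Phi$ in conditional expectation by at most
$$e^{\lambda^2}\sum_{\pi,\rho}p(\pi)p(\rho)e^{\lambda M(\pi,\rho)}=e^{\lambda^2}\sum_{\pi,\rho}p(\pi)p(\rho)\cosh(\lambda M(\pi,\rho))\le e^{2\lambda^2}.$$
By Markov's inequality, with probability at least $1-\delta/2$ the final scores satisfy
$$\lambda W(\pi)\le2\lambda^2s+\ln(2|S|/\delta)\qquad\text{for all }\pi\in S.$$
By (1) and a union bound, with probability at least $1-\delta/2$,
$$\lambda\Big(\sum_{j=1}^sM(\pi,\rho_j)-W(\pi)\Big)\le\lambda^2s+\ln(2|S|/\delta)\qquad\text{for all }\pi\in S.$$
Add the two inequalities and divide by $\lambda s$. ∎

### A.2 Proof of Lemma 2

Let $p_U,p_V,p_O$ be the masses that $q$ gives to the three sets. Put $a_+=\max_vA(v,x)$ and $a_-=\min_uA(y,u)$. No arm has margin above $\varepsilon$ against $q$, so
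$$p_V\le p_U+2\varepsilon,\qquad p_U(\tfrac12+a_+)\le\tfrac12p_O+\varepsilon,\qquad\tfrac12p_O\le p_V(\tfrac12+a_-)+\varepsilon.$$
Since $0\le\frac12+a_-\le1$, these inequalities give $p_U(a_+-a_-)\le4\varepsilon$.

They also give $p_O\le2p_U+6\varepsilon$, and hence $1\le4p_U+8\varepsilon$. Thus $p_U\ge1/5$, and the claim follows. ∎

### A.3 Proof of Lemma 3

**A moment bound.** Let $X$ be a weighted sum of independent signs with means in $[-\frac12,\frac12]$. Then
$$\mathbb P(X\ge\mathbb EX)\ge1/12.\tag{8}$$
To see this, let $Y=X-\mathbb EX$, which we may assume is not identically zero. A sign with mean $\mu$ has kurtosis $(1+3\mu^2)/(1-\mu^2)\le3$, so $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality gives $(\mathbb E|Y|)^2\ge\mathbb EY^2/3$. Cauchy–Schwarz gives $(\mathbb E|Y|/2)^2\le\mathbb P(Y>0)\,\mathbb EY^2$, and (8) follows.

**Solutions in the exact model are diffuse.** In the exact model, call $x\in\Delta(\mathcal U)$ *diffuse* if every set of at most $w$ points has mass below $1/8$. In the noisy model, call every $x$ diffuse. We claim that, with probability $1-o(1)$, every solution of (3) is diffuse.

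Suppose $x(I)\ge1/8$ for a set with $|I|\le w$, and let $\xi$ be a vector of independent fair signs. Consider the alternative law in which the coordinates in $I$ have mean $56\eta$. Under this law, (8) gives $\langle\xi,x\rangle\ge7\eta$ with probability at least $1/12$. Its likelihood ratio has second moment $(1+(56\eta)^2)^{|I|}\le G$. By Cauchy–Schwarz and symmetry, under the fair law,
$$\mathbb P(\langle\xi,x\rangle\ge7\eta)=\mathbb P(\langle\xi,x\rangle\le-7\eta)\ge\frac1{144G}.\tag{9}$$

Partition $[0,1]^{\mathcal U}$ into cubes of side at most $\eta/(2|\mathcal U|)$. Choose one non-diffuse distribution from each cube that contains one. This gives at most $K^{2|\mathcal U|}$ representatives, and every non-diffuse distribution is within $\ell_1$-distance $\eta/2$ of one of them.

Given the biases, a fixed group $i$ contains at least $g-1$ independent fair sign vectors. For every representative, each event in (9) occurs for one of these vectors, except with total probability
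$$2K^{2|\mathcal U|}\exp\Big(-\frac{g-1}{144G}\Big)=o(1).$$
The last step uses $|\mathcal U|\le K^{1-3\beta+o(1)}$ and $g/G\ge K^{1-2\beta-o(1)}$.

Outside this event, every non-diffuse $x$ has two tests with $\langle\xi_{ij}-\xi_{ij'},x\rangle\ge13\eta$. This contradicts (3) and proves the claim.

**The posterior.** Only entries between $\mathcal V$ and $\mathcal U$ are unknown. In the exact model, such a query reveals one sign $\xi_{ij}(u)$, and we may assume that no sign is read twice.

In the noisy model, we give the learner a fresh sign with mean $b_{ij}$. It can simulate the real comparison from this sign, because the entry is affine in $\xi_{ij}(u)$ and lies in $[-1,1]$ when $\xi_{ij}(u)=\pm1$. In both models, therefore, successive queries to a test return independent signs with mean $b_{ij}$.

Let $H$ be the full transcript, including the learner's randomness and its output $x$. The likelihood factors over groups. Hence the groups, including their unread signs, are independent given $H$. For $\sigma=\pm1$,
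$$\mathbb P(b_{ij}=8\eta\sigma\mid H)=\mathbb P(i\text{ null}\mid H)\,\frac{\Lambda^\sigma_{ij}}{2g},\qquad\Lambda^\sigma_{ij}=\prod_\zeta(1+8\eta\sigma\zeta),\tag{10}$$
where $\zeta$ ranges over the signs observed from test $(i,j)$.

**Many tests remain unresolved.** Call a test *unresolved* if it was queried at most $w$ times and the sum of its observed signs has absolute value at most $\sqrt{10w}$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, an unresolved test has, for large $K$ and both $\sigma$,
$$\ln\Lambda^\sigma_{ij}\ge-8\eta\sqrt{10w}-64\eta^2w\ge-\tfrac12\ln G.\tag{11}$$

Let $F$ be the fraction of all tests that are unresolved and lie in null groups. By Kolmogorov's inequality, a simple random walk stays within $\sqrt{10w}$ for its first $\lfloor w\rfloor$ steps with probability at least $9/10$. At most a tenth of the tests are queried more than $w$ times. Therefore
$$\mathbb EF\ge\tfrac12\cdot\tfrac9{10}-\tfrac1{10}=0.35.$$
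It follows that $\bar F=\mathbb E[F\mid H]$ is at least $1/10$ with probability at least $1/4$.

**Conclusion.** Fix a transcript with $\bar F\ge1/10$ and diffuse output $x$. For an unresolved test $(i,j)$, let $I$ be the set of its coordinates that were read in the exact model. In the noisy model, take $I=\emptyset$. Choose $\sigma=\pm1$ so that
$$\sigma\Big(\sum_{u\in I}x(u)\xi_{ij}(u)-\langle h_i,x\rangle\Big)\ge0.$$
Given $H$ and $b_{ij}=8\eta\sigma$, the variable $\sigma\langle\xi_{ij}-h_i,x\rangle$ has mean at least $8\eta(1-x(I))\ge7\eta$. By (8), this test violates (3) with conditional probability at least $1/12$.

Let $n_i$ be the number of unresolved tests in group $i$. The events $\{b_{ij}\ne0\}$ are disjoint within a group. By (10) and (11), group $i$ violates (3) with probability, given $H$, at least
$$f_i=\mathbb P(i\text{ null}\mid H)\,\frac{n_i}{24g\sqrt G}.$$
These numbers sum to $\bar F\sqrt G/24\ge\sqrt G/240$. By conditional independence, (3) holds with probability at most $e^{-\sqrt G/240}=o(1)$.

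Transcripts with $\bar F<1/10$ contribute at most $3/4$. Non-diffuse solutions contribute $o(1)$. ∎

### A.4 Proof of Theorem 2(a) and (c)

**Part (a).** This is the usual change of measure (Mannor and Tsitsiklis, 2004). Use a single context. Under $P_0$, all margins are zero. Under $P_a$, arm $a$ beats every other arm by margin $d=4\varepsilon$, and the other arms tie.

Success under $P_a$ implies $E_a=\{\widehat q(a)\ge3/4\}$. These events are disjoint, so at least $K-1$ arms have $P_0(E_a)\le1/2$. One of them takes part in at most $2T/(K-1)$ comparisons in $P_0$-expectation. Each such comparison contributes at most $d^2$ to the relative entropy. By data processing,
$$\frac{2Td^2}{K-1}\ge\mathrm{KL}(P_0\|P_a)\ge\frac12\ln\frac1{4\delta}.$$
This proves (a), since $\delta\le1/10$.

**Part (c).** Let $X$ be uniform on $[K]^N$, and let $\pi_i(X)=X_i$. Under $P_0$, all margins are zero. Under $P_i$, arm $X_i$ beats every other arm by margin $d=8\varepsilon$, and the other arms tie. Then $M(\pi_i,\pi_j)\ge4\varepsilon$ for $j\ne i$, so success requires $\widehat q(\pi_i)\ge3/4$.

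Set $n=\lceil\ln(N/K)/(2d^2)\rceil$ and suppose $T\le Kn/15$. Let $T_i$ count the rounds in which the selected pair contains the arm chosen by $\pi_i$. Define
$$E_i=\{T_i\ge n\}\cup\{\widehat q(\pi_i)\ge3/4\}.$$

For a fixed sequence of pairs, the counts $T_i$ are independent, and
$$\mathbb P(T_i\ge n)\le\Big(\frac{2eT}{Kn}\Big)^n\le e^{-n}.$$
Let $f=\lceil2K\ln K\rceil$, so that $\ln(eN/f)\le n/2$. There are at most $K^{2T}$ sequences of pairs. The probability that any of them has $f$ counts reaching $n$ is at most
$$K^{2T}\binom Nfe^{-fn}\le e^{2T\ln K-fn/2}\le e^{-n}\le K/N.$$
This covers the sequence chosen by the learner. Consequently,
$$\sum_iP_0(E_i)\le f+K+1\le5K\ln K.$$

Let $P_i'$ agree with $P_i$ until the count for $i$ reaches $n$, and use fair signs afterwards. Then $P_i'(E_i)=P_i(E_i)$, and
$$\mathbb E_0(dP_i'/dP_0)^2\le(1+d^2)^n\le2\sqrt{N/K}.$$
By Cauchy–Schwarz and Jensen's inequality,
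$$\frac1N\sum_iP_i(E_i)\le\Big(10\ln K\,\sqrt{K/N}\Big)^{1/2}\le\frac12.$$
The learner thus fails with probability at least $1/2$ on some instance. Hence $T^*>Kn/15$. ∎

### A.5 Proofs of the Corollaries

**Corollary 1.** Put $u=T/K$. For the upper bound, we may assume that $\ell/u$ is below a small constant, since regret never exceeds one.

If $u\ln K\ge K$, then $\ell=\ln(10N)$. Run Solve on $\Pi$ with $s=\lfloor u\rfloor$ and $\lambda=\sqrt{\ell/s}$. Integrating the tail bound of Lemma 1 gives expected regret at most $5\sqrt{\ell/s}$.

Otherwise, apply Theorem 3 with $\varepsilon=\delta=C\sqrt{\ell/u}$. The logarithm in that theorem is at most $\ell$, so the budget is at most $T$ for large $C$. The expected regret is at most $2\varepsilon$.

For the lower bound, take $\varepsilon=c\psi$ and $\delta=1/10$. If $\ell\le\sqrt u$, then $1/\varepsilon\ge u^{1/4}$. Otherwise $\ln u\le2\ln\ell\le3\ell/4$. In both cases, the logarithm in Theorem 1 is at least $\ell/4$. For small $c$, this gives $T^*>T$. On the corresponding hard class, every learner has expected regret at least $\varepsilon/10$ on some instance. ∎

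**Corollary 2.** The regret is the average, over contexts, of the single-context regrets of the recommended arm distributions. Changing the budget by a constant factor changes $\psi$ by at most a constant factor.

For the upper bound, run the learner of Corollary 1 separately in each context with budget $\lfloor T/(2J)\rfloor$, and return the product distribution. A given context appears too rarely with probability at most $e^{-T/(8J)}\le C\psi(K,K,T/J)$.

For the lower bound, the single-context hard instances form a finite family. By the minimax theorem, some prior on this family has Bayes regret at least $c\psi(K,K,T/J)$ at budget $\lceil2T/J\rceil$. Draw the preferences in the $J$ contexts independently from this prior, and condition on the sequence of contexts. Observations from other contexts then carry no information about a given one. Each context appears at most $2T/J$ times with probability at least $1/2$. Averaging over contexts completes the proof. ∎
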